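\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newtheorem{thm}{Theorem}

\newcommand{\N}{{\mathbb N}}
\newcommand{\U}{{\cal L}}

\title{\bf ON THE PERMUTATION CAPACITY OF ORIENTED PATHS: A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\begin{abstract}
Cohen, Fachini and K\"orner proved that every orientation of the infinite path $1,2,3,\dots$ has permutation capacity at least $\frac{1}{3}\log_2 3>\frac12$. We prove this by one application of the pigeonhole principle to a signed sum of fixed points. The argument needs neither graph products nor results on Sperner capacity, and it gives the larger constant $\log_2\frac{1+\sqrt5}{2}$ at no extra cost. The contribution is the proof, and no numerical record is claimed.
\end{abstract}
\end{titlepage}

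\section{A puzzle with arrows}

Between every two consecutive natural numbers an adversary draws an arrow, pointing up or down. How long a list of permutations of $1,\dots,n$ can we then write so that, whichever of them is placed above whichever other, some column has an arrow from its upper entry to its lower one? Independent exchanges within the pairs $\{1,2\},\{3,4\},\dots$ give a list of length $2^{\lfloor n/2\rfloor}$. The main theorem of Cohen, Fachini and K\"orner \cite{CFK} says that one can always do exponentially better. This note gives a short, self--contained proof.

\section{Background from information theory}

Shannon's zero--error capacity of a graph \cite{Sh} measures how many sequences of vertices can be chosen so that any two are adjacent in some coordinate. Its directed version, Sperner capacity, was developed in \cite{KS}, \cite{GKV} and \cite{GGKV}. K\"orner and Malvenuto \cite{KM} required the sequences to be permutations and took the infinite path as the graph; see \cite{KMS} and \cite{GKZ} for later work on undirected graphs. The directed problem for permutations was posed in \cite{CFK}. It was pursued by Brightwell, Cohen, Fachini, Fairthorne, K\"orner, Simonyi and T\'oth \cite{B}, who showed that a list serving all the orientations of the path at once must be exponentially shorter than the best list for any single orientation.

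\section{Digraph--different permutations}

Write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$, and take logarithms to the base 2. Given a digraph $G$ on $\N$, the members of a set of permutations of $[n]$ are {\it pairwise $G$--different} if for every {\it ordered} pair $(\pi,\rho)$ of distinct members there is an $i\in[n]$ with $(\pi(i),\rho(i))\in E(G)$. Let $N(G,n)$ be the maximum size of such a set. The {\it permutation capacity} of $G$ is
$$R(G)=\liminf_{n\rightarrow\infty}\frac1n\log N(G,n).$$
In \cite{CFK} this is written as a limit. We bound the lower limit, so the question of convergence plays no role.

Let $\U$ be the family of {\it oriented paths}: the digraphs on $\N$ having, for each $i\geq2$, exactly one of the edges $(i-1,i)$ and $(i,i-1)$, and no other edges. The result to be proved, Theorem 1 of \cite{CFK}, is
\begin{equation}\label{eq:goal}
\inf_{G\in\U}R(G)\geq\frac{\log3}{3}>\frac12.
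\end{equation}

\section{Earlier constructions}

The proof of (\ref{eq:goal}) in \cite{CFK} has two levels. It first cuts $\N$ into triples and, according to the orientation of each triple, finds a copy of an auxiliary three--vertex digraph among its permutations. It then forms the co--normal product of these copies and applies a Sperner capacity estimate to obtain a large symmetric clique. A remark in \cite{CFK} reports that Simonyi obtained $\frac{\log5}{4}$ from blocks of length four.

In \cite{B} the block method is carried further. Transitive tournaments of Fibonacci size on longer and longer blocks give $\log\frac{1+\sqrt5}{2}$, and a more elaborate construction gives approximately $\log1.647$. (These two bounds and their method are quoted from memory. Nothing below depends on them.)

The closest antecedent of our proof is Proposition 2 of \cite{CFK}, which treats the single orientation with all edges pointing upwards. It takes the products of disjoint transpositions of consecutive integers, and fixes both the number of transpositions and the sum of their positions. We borrow from it this family of permutations and the idea of keeping a largest level set. Checksums weighted by position are also familiar from the codes of Varshamov and Tenengolts \cite{VT}. What we add is a checksum that works for every orientation: it is taken over the {\it fixed points}, with signs read off from the digraph. This makes the blocks, the auxiliary digraph, the product and the clique estimate unnecessary.

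\section{The construction}

Let $f(1)=1$, $f(2)=2$, $f(n)=f(n-1)+f(n-2)$, and put $\varphi=\frac{1+\sqrt5}{2}$.

\begin{thm}\label{thm:one}
For every $G\in\U$ and every $n\in\N$,
$$N(G,n)\geq\frac{f(n)}{\binom{n+1}{2}+1}.$$
Consequently,
$$\inf_{G\in\U}R(G)\geq\log\varphi>\frac{\log3}{3}>\frac12.$$
\end{thm}

\proof
A matching of the undirected path $1,2,\dots,n$ defines a permutation of $[n]$, which exchanges the two ends of each edge of the matching and fixes all other points. There are $f(n)$ such permutations, since $n$ is either fixed or exchanged with $n-1$. Put
$$w(i)=\begin{cases}\phantom{-}i&\text{if }(i,i-1)\in E(G),\\ -i&\text{otherwise,}\end{cases}
\qquad\qquad W(\pi)=\sum_{i:\ \pi(i)=i}w(i).$$
The values of $W$ are integers in an interval of length $\sum_{i=1}^n|w(i)|=\binom{n+1}{2}$. By the pigeonhole principle, it suffices to show that those of our permutations which share a value of $W$ are pairwise $G$--different.

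Let $(\pi,\rho)$ be an ordered pair of them, with $\pi\neq\rho$. The edges belonging to exactly one of the two matchings form vertex--disjoint paths, with endpoints $a_1<b_1<\dots<a_k<b_k$, where $k\geq1$. These endpoints are precisely the points fixed by exactly one of $\pi$ and $\rho$: such a point lies on exactly one of these edges, and any other point lies on none or two. Hence
$$0=W(\pi)-W(\rho)=\sum_{j=1}^k(\pm a_j\pm b_j),$$
where an endpoint $i$ contributes $w(i)$ if $\pi$ fixes it, and $-w(i)$ if $\rho$ does. As $a_j<b_j$ for all $j$, some right endpoint $b$ must contribute $+b$. The permutation that moves $b$ sends it to $b-1$, so either
$$(\pi(b),\rho(b))=(b,b-1)\quad\text{and}\quad w(b)=b,$$
or
$$(\pi(b),\rho(b))=(b-1,b)\quad\text{and}\quad w(b)=-b.$$
Either way $(\pi(b),\rho(b))\in E(G)$ by the definition of $w$. This proves the first assertion.

The second follows because $f(n)\geq\varphi^{n-1}$ by induction, and $\varphi^3=2+\sqrt5>3>2^{3/2}$.
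\hfill$\Box$

\bigskip
\noindent{\bf Remark}
\medskip

As an illustration, let all the edges point upwards, so that $-W$ is just the sum of the fixed points. The permutations $\pi=132546$ and $\rho=213465$ have fixed points $\{1,6\}$ and $\{3,4\}$, with the same sum. The paths of the proof are $1,2,3$ and $4,5,6$, and their right endpoints supply the two required edges, $(\pi(3),\rho(3))=(2,3)$ and $(\rho(6),\pi(6))=(5,6)$. For this orientation and $n\geq2$, Theorem \ref{thm:one} also sharpens the bound $f(n)/n^3$ of \cite[Proposition 2]{CFK}.

\section{Trees}

Very little about the path was used. Let $G$ be an orientation of any simple graph on $\N$ in which each vertex has at most one smaller neighbour, such as a rooted tree numbered so that parents precede their children. If the subgraph induced on $[n]$ has $m(n)$ matchings, then
$$N(G,n)\geq\frac{m(n)}{\binom{n+1}{2}+1}.$$
Indeed, put $w(i)=i$ if an edge leads from $i$ to a smaller vertex, and $w(i)=-i$ otherwise. The symmetric difference of two matchings has maximum degree at most two. The largest vertex $b$ of any of its non--trivial components has just one neighbour there, namely its unique smaller neighbour. So the component is a path with $b$ as its larger endpoint, and the proof above applies with that neighbour in place of $b-1$.

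\end{document}
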